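\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,array,booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\haus}{haus}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
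\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Generic Lipschitz Stability of Efficient Solution Maps\\
and a Sharp Cube-Root Value-to-Decision Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately efficient values locate efficient decisions in a
typical nonconvex vector problem \(\min_C f(x)\) subject to \(x\in\Omega\),
\(g(x)\in D\). The sets \(\Omega\), \(D\) and the solid cone \(C\) are
semialgebraic, \(\Omega\) is compact, and the data \((f,g)\) are smooth. For
an open dense set of data, the set \(S\) of globally efficient decisions is
locally Lipschitz in the Hausdorff distance with respect to the \(C^2\) norm
of the data, and every feasible \(x\) satisfies
\(\dist(x,S)\le\kappa\dist(f(x),\Phi)^{1/3}\), where \(\Phi\) is the
efficient frontier. The exponent does not depend on the numbers of variables,
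objectives, or constraints. It is optimal: with three objectives on a
three-dimensional box, every larger exponent fails on an open set of problems.
For the componentwise order, the exponent improves to \(1/2\) at points where
the feasible set is a manifold and Smale's rank condition holds. The proof
reduces global efficiency to a first-order inequality involving boundedly many
points, establishes that inequality for generic polynomial data, and carries
it to smooth data by Kergin interpolation.
\end{abstract}

\section{Introduction}\label{sec:intro}

A feasible decision whose objective value is close to the efficient frontier
\(\Phi\) need not be close to the efficient set \(S\). Any passage from
sensitivity of values to sensitivity of decisions has to control this loss.
Bao and Cao~\cite{BaoCao} do so by assuming a localized form of the
value-to-decision error bound
\begin{equation}\tag{\(\mathrm{VDB}_\gamma\)}\label{eq:VDB}
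 \dist\bigl(x,S(p)\bigr)\le\kappa\,\dist\bigl(f(p,x),\Phi(p)\bigr)^{\gamma},
 \qquad x\in H(p)=\{x\in\Omega:g(p,x)\in D\},
\end{equation}
with \(\gamma=1\), uniformly in the parameter \(p\). They show that this
linear bound can fail for a quadratic objective \cite[Ex.~4.6]{BaoCao}, and
they propose the study of weaker conditions that guarantee it
\cite[Sect.~7]{BaoCao}. We ask which bound is true for a typical problem.

For one objective the answer is classical. Generic problems have quadratic
growth, so \(\gamma=1/2\), and their minimizers move at a Lipschitz rate
\cite{DIL,SpingarnRockafellar}. For linear multiobjective programs and weak
efficiency, \(\gamma=1\) \cite{DengYang}. For a single polynomial problem the
{\L}ojasiewicz inequality provides some exponent for the gap function of weak
efficiency, but this exponent may be exponentially small in the dimension
(Example~\ref{ex:nongeneric}).

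The scalar genericity argument does not extend to \(n\) objectives. The
efficient set collects the global solutions of an \((n-1)\)-parameter family
of scalar problems. Such a family contains degenerate minimizers, ties between
distant minimizers, and vanishing multipliers that no small perturbation
removes, and these degeneracies become more complicated as \(n\) grows. One
might therefore expect the generic exponent to tend to zero. We prove that it
never falls below \(1/3\), and that this value is attained.

\medskip
\noindent\textbf{The paper makes three contributions.}
\begin{enumerate}[label=(C\arabic*),nosep]
\item \emph{Lipschitz stability} of the whole set of globally efficient
 decisions, under perturbations of objectives and constraints, for an open
 dense set of smooth data (Theorems~\ref{thm:weak} and~\ref{thm:lip}). There
 is no convexity assumption and no restriction on the dimensions.
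\item A \emph{universal cube-root bound}: \eqref{eq:VDB} holds with
 \(\gamma=1/3\) for the same data (Theorem~\ref{thm:cube}), and no larger
 exponent is generic (Theorem~\ref{thm:sharp}).
\item The \emph{exact exponent \(1/2\)} for the componentwise order at points
 where the feasible set is a manifold of dimension at least \(n\) and a rank
 condition holds (Theorem~\ref{thm:half}). In particular, the linear bound
 generically fails at every such point.
\end{enumerate}

\medskip
\noindent\textbf{Theorem A (generic stability and the cube-root bound).}
\emph{Let \(\Omega\subset\R^m\) be compact, \(D\subset\R^q\) closed, and
\(C\subset\R^n\) a solid pointed closed convex cone, all semialgebraic, and
let \(r\ge2n+3\). There is an open dense set of \(C^r\) data \(h=(f,g)\) each
of whose feasible members has a neighborhood on which, for some
\(L,\kappa>0\),}
\begin{gather*}
 \haus\bigl(S(h),S(h')\bigr)\le L\|h-h'\|_{C^2},\\
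 \dist\bigl(x,S(h)\bigr)\le\kappa\,\dist\bigl(f(x),\Phi(h)\bigr)^{1/3}
 \qquad\forall x\in H(h).
\end{gather*}
\emph{For all \(m\ge n\ge3\), with \(\Omega\) a box and \(C=\R^n_+\), there is
a nonempty open set of objectives for which \(1/3\) cannot be replaced by a
larger exponent.}

\medskip
Section~\ref{sec:prelim} sets out the framework and compares earlier work.
Section~\ref{sec:generic} introduces a first-order regularity condition and
proves that it is generic. Section~\ref{sec:lip} derives Lipschitz stability
from it, and Section~\ref{sec:vdb} proves the error bounds and their
optimality. Applications and closing remarks occupy
Sections~\ref{sec:app} and~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

Let \(X=\R^m\), \(Y=\R^n\), and \(Z=\R^q\), with Euclidean norms. The case
\(q=0\), in which there is no map \(g\), is allowed. We fix a nonempty compact
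set \(\Omega\subset X\), a closed set \(D\subset Z\), and a pointed closed
convex cone \(C\subset Y\) with nonempty interior. \emph{All three are assumed
semialgebraic.} We also fix \(e\in\Int C\) and a closed cube \(Q\) with
\(\Omega\subset\Int Q\). The positive polar of \(C\) is \(C^*\), and \(\haus\)
is the Hausdorff distance. For a map \(h\) on \(Q\), \(\|h\|_j\) is the largest
of the uniform norms of its derivatives of orders \(0,\dots,j\).

For data \(h=(f,g):Q\to Y\times Z\), put
\begin{gather*}
 H(h):=\{x\in\Omega:g(x)\in D\},\qquad \Phi(h):=\Min_C f(H(h)),\\
 S(h):=\{x\in H(h):f(x)\in\Phi(h)\},
\end{gather*}
where \(\Min_C A=\{y\in A:A\cap(y-C)=\{y\}\}\). We call \(h\) \emph{feasible}
if \(H(h)\ne\emptyset\). In that case \(S(h)\ne\emptyset\), since it contains
the minimizers of \(\ip\lambda f\) for \(\lambda\in\Int C^*\).

Define the quadratic perturbations \(b_x:=(\|\cdot-x\|^2e,\,0)\). Let \(\cB\)
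be the finite-dimensional space spanned by \(b_0\) and the affine maps
\(X\to Y\times Z\). It contains every \(b_x\). Fix \(c_0>0\) such that
\begin{equation}\label{eq:c0}
 \|b_x\|_2\le c_0,\qquad \|b_x-b_{x'}\|_2\le c_0\|x-x'\|\qquad(x,x'\in Q).
\end{equation}
A \emph{data space} \(\cD\) is a space of one of the following two types:
\begin{enumerate}[label=(D\arabic*),nosep]
\item \(C^r(Q;Y\times Z)\) with \(2n+3\le r<\infty\), normed by
 \(\|\cdot\|_r\);
\item a finite-dimensional affine space of semialgebraic \(C^2\) maps
 \(Q\to Y\times Z\) with \(\cD+\cB=\cD\), with the distance given by
 \(\|\cdot\|_2\).
\end{enumerate}
The polynomial maps of degree at most \(d\) form a space of type (D2) for
every \(d\ge2\).

A subset of a finite-dimensional space is called \emph{negligible} if it lies
in a closed semialgebraic set of measure zero. We use the following standard
facts; see \cite[Sect.~4]{DriesMiller} and, for (F4), \cite{Ioffe}.
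\begin{enumerate}[label=(F\arabic*),nosep]
\item First-order formulas in semialgebraic sets define semialgebraic sets. A
 semialgebraic set-valued map has a semialgebraic selection on its domain.
\item A semialgebraic set with empty interior is negligible. A semialgebraic
 map on \(E\subset\R^N\) is defined and \(C^1\) in a neighborhood of every
 point of \(E\) outside a negligible set.
\item In a semialgebraic family of real functions on an interval, each member
 is piecewise continuous and monotone, with a uniformly bounded number of
 pieces.
\item The critical values of a semialgebraic \(C^1\) map from a semialgebraic
 manifold to \(\R^N\) form a negligible set.
\item A semialgebraic set has a finite partition into semialgebraic \(C^1\)
 manifolds, called strata, with Whitney's property (a): if points \(x_i\) of a
 stratum \(M\) converge to a point \(x\) of a stratum \(M'\), then every limit
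 of the tangent spaces \(T_{x_i}M\) contains \(T_xM'\).
\end{enumerate}

\subsection{Efficiency and regularity notions}

The set \(\Lambda:=\{\lambda\in C^*:\ip\lambda e=1\}\) is compact and convex.
Put \(\omega(y):=\min_{\lambda\in\Lambda}\ip\lambda y\). This function is
Lipschitz and superadditive, and \(\omega(y+te)=\omega(y)+t\). It is
nonnegative exactly on \(C\) and positive exactly on \(\Int C\).

\begin{definition}[Gap function]
For feasible \(h\), \(x\in Q\), and \(\eps\ge0\), let
\[
 \theta_h(x):=\max_{z\in H(h)}\omega\bigl(f(x)-f(z)\bigr),\qquad
 S_\eps(h):=\{x\in H(h):\theta_h(x)\le\eps\}.
\]
\end{definition}

This is a standard merit function \cite{Han,LiuNgYang}. It is continuous, and
nonnegative on \(H(h)\). The compact set \(S_0(h)\) consists of the weakly
efficient decisions and contains \(S(h)\). If \(y\in\Phi(h)\), then
\(\omega(y-f(z))\le0\) for all \(z\in H(h)\). Therefore
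\begin{equation}\label{eq:gap-res}
 \theta_h(x)\le\Bigl(\max_{\lambda\in\Lambda}\|\lambda\|\Bigr)
 \dist\bigl(f(x),\Phi(h)\bigr).
\end{equation}

We write \(N_G\) for the limiting normal cone to a set \(G\), \(\iota_G\) for
its indicator function, and \(\partial\) for the limiting subdifferential
\cite{RW}. Fix stratifications of \(\Omega\) and \(D\) as in (F5). Let
\(\cN_\Omega(x)\) be the orthogonal complement of the tangent space to the
stratum through \(x\), and define \(\cN_D\) likewise. By property (a), these
subspace-valued maps have closed graphs. A regular normal to a set is
orthogonal to the stratum through its base point. Hence
\(N_\Omega\subset\cN_\Omega\) and \(N_D\subset\cN_D\).

\begin{definition}[Transversal data]
The data \(h\) are \emph{transversal} if, for every \(x\in H(h)\), the only
\(\mu\in\cN_D(g(x))\) with \(\nabla g(x)^\top\mu\in\cN_\Omega(x)\) is
\(\mu=0\).
\end{definition}

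\begin{lemma}[Uniformity and genericity of transversality]\label{lem:transv}
If \(\bar h\) is transversal, there is \(\alpha>0\) such that, for all \(h\)
with \(\|h-\bar h\|_1\) small,
\begin{equation}\label{eq:T}
 \|\mu\|\le\alpha\|\nabla g(x)^\top\mu+\zeta\|
 \qquad\forall x\in H(h),\ \mu\in\cN_D(g(x)),\ \zeta\in\cN_\Omega(x).
\end{equation}
In a space of type \textup{(D2)}, the nontransversal data form a negligible
set.
\end{lemma}

\begin{proof}
If the first claim fails, there are \(h_i\to\bar h\) in \(C^1\) and admissible
triples \((x_i,\mu_i,\zeta_i)\) with \(\|\mu_i\|=1\) and
\(\nabla g_i(x_i)^\top\mu_i+\zeta_i\to0\). The triples are bounded, and a
cluster point contradicts transversality of \(\bar h\).

The data \((f,g+b)\), \(b\in Z\), are transversal whenever \(b\) is a regular
value of \((x,w)\mapsto w-g(x)\) on each product of a stratum of \(\Omega\)
and a stratum of \(D\). By (F4), this holds for almost every \(b\). Thus the
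semialgebraic set of nontransversal data has empty interior.
\end{proof}

The next lemma is a one-parameter form of the Mordukhovich criterion.

\begin{lemma}[Normal criterion]\label{lem:normal}
Let \(I\) be an open interval and \(G\subset I\times\Omega\) a relatively
closed set. Suppose that \(|\tau|\le\ell\|\xi\|\) for every limiting normal
\((\tau,\xi)\) at every point of \(G\). Then either \(G=\emptyset\), or all
sections \(G_t\) are nonempty and \(\haus(G_t,G_{t'})\le\ell|t-t'|\).
\end{lemma}

\begin{proof}
Fix \(x_0\in X\). By compactness of \(\Omega\), the function
\(\delta(t):=\dist(x_0,G_t)\) is lower semicontinuous, and its domain is closed
in \(I\). Let \(\tau\) be a regular subgradient of \(\delta\) at \(t\), and let
\(x\in G_t\) be nearest to \(x_0\). Then \((\tau,0)\) is a regular subgradient
at \((t,x)\) of \((t',x')\mapsto\|x'-x_0\|+\iota_G(t',x')\). The sum rule
\cite[Ex.~10.10]{RW} gives \((\tau,\xi)\in N_G(t,x)\) with \(\|\xi\|\le1\), so
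\(|\tau|\le\ell\). By \cite[Thm.~9.13]{RW}, \(\delta\) is finite and Lipschitz
near each point of its domain, with modulus at most \(\ell\). The domain is
thus empty or equal to \(I\), and in the second case \(\delta\) is
\(\ell\)-Lipschitz. Since \(x_0\) is arbitrary, the claim follows.
\end{proof}

\subsection{Earlier stability results and their relation to this paper}

The generic theory of Pareto sets goes back to Smale~\cite{Smale},
Wan~\cite{Wan}, and de Melo~\cite{deMelo}. It is mainly concerned with the
qualitative structure of Pareto-critical and locally optimal points.
Yu~\cite{Yu} proves Baire-generic continuity of the weakly efficient set,
without a rate. The linear bound is a form of weak sharp efficiency
\cite{Bednarczuk,DengYang}. Jiao, Lee, and Pham~\cite{JiaoLeePham} obtain a
global H\"older-type weak sharp minimum property under nondegeneracy at
infinity.

The closest results are those of Ioffe~\cite{Ioffe} and Daniilidis and
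Pang~\cite{DaniilidisPang} on semialgebraic set-valued maps. They yield generic
Lipschitz behavior of \(S_0\) inside a fixed space of type (D2), and we claim
no novelty for that case of Theorem~\ref{thm:weak}. They do not apply to smooth
data, for which \(S_0\) need not be semialgebraic. To our knowledge, the
cube-root bound and its optimality are new for both types of data.
Table~\ref{tab:prior} summarizes the comparison.

\begin{table}[ht]
\centering\footnotesize
\caption{Stability results and error bounds compared.}\label{tab:prior}
\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{0.36\linewidth}
>{\raggedright\arraybackslash}p{0.42\linewidth}@{}}
\toprule
Source & Problems & Conclusion\\
\midrule
\cite{DIL,SpingarnRockafellar} & generic, one objective & quadratic growth, \(\gamma=1/2\)\\
\cite{DengYang} & linear, several objectives & \(\gamma=1\) for weak efficiency\\
\cite{Yu} & generic, several objectives & continuity of \(S_0\)\\
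\cite{DaniilidisPang,Ioffe} & semialgebraic families & generic Lipschitz behavior within the family\\
\cite{BaoCao} & \(\gamma=1\) assumed & second-order derivative of \(S\)\\
This paper & generic smooth, any number of objectives & \(S\) Lipschitz; \(\gamma=1/3\), optimal\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}[Genericity is needed]\label{ex:nongeneric}
Take one objective and \(\Omega=[-2,2]^m\). For \(m=1\), the solution set of
\((x^2-1)^2+px\) jumps at \(p=0\). The polynomial
\(x_1^{2d}+\sum_{i<m}(x_i-x_{i+1}^d)^2\) vanishes only at the origin and equals
\(t^{2d^m}\) on the curve \(x_m=t\), \(x_i=x_{i+1}^d\). For this objective,
\eqref{eq:VDB} forces \(\gamma\le1/(2d^m)\).
\end{example}

\section{Generic regularity in the structured setting}\label{sec:generic}

\subsection{Configurations and regular data}

Efficiency of \(x\) is a comparison with all feasible points. A subgradient of
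the gap function, however, involves only \(n+1\) competitors
(Lemma~\ref{lem:subgrad}). The next definition keeps the first-order conditions
satisfied by these competitors and discards their global optimality.

\begin{definition}[Configuration]\label{def:config}
Let \(\eps>0\). An \emph{\(\eps\)-configuration} of \(h=(f,g)\) consists of a
point \(x\in H(h)\), vectors \(\mu_0\in\cN_D(g(x))\) and
\(\zeta_0\in\cN_\Omega(x)\), and, for \(j=1,\dots,n+1\), weights \(a_j\ge0\)
with sum one, points \(z_j\in H(h)\), and multipliers \(\lambda_j\in\Lambda\),
\(\mu_j\in\cN_D(g(z_j))\), such that
\begin{gather}
 \nabla f(z_j)^\top\lambda_j+\nabla g(z_j)^\top\mu_j\in\cN_\Omega(z_j),
 \label{eq:stat}\\
 \ip{\lambda_j}{f(x)-f(z_j)}=\omega\bigl(f(x)-f(z_j)\bigr)=\eps.
 \label{eq:level}
\end{gather}
We associate with it a vector \(\xi\in X\) and a linear functional \(\nu\) on
perturbations \(k=(k_f,k_g)\):
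\begin{align}
 \xi&:=\nabla f(x)^\top\sum_ja_j\lambda_j+\nabla g(x)^\top\mu_0+\zeta_0,
 \label{eq:xi}\\
 \nu(k)&:=\ip{\mu_0}{k_g(x)}+\sum_ja_j
 \bigl[\ip{\lambda_j}{k_f(x)-k_f(z_j)}-\ip{\mu_j}{k_g(z_j)}\bigr].
 \label{eq:nu}
\end{align}
We put \(\|\nu\|:=\max\{|\nu(k)|:k\in\cB,\ \|k\|_2\le1\}\).
\end{definition}

Here \(\xi\) describes the response of the gap to a change of decision, and
\(\nu\) its response to a change of data. Since \(\eps>0\), every \(z_j\)
differs from \(x\). Hence
\begin{equation}\label{eq:spread}
 0<\sum_ja_j\|z_j-x\|^2=-\nu(b_x)\le c_0\|\nu\|.
\end{equation}

\begin{definition}[Regular data]\label{def:regular}
The data \(\bar h\) are \emph{regular in \(\cD\)} if they are transversal and
there are \(K,\eps_0>0\) such that
\begin{equation}\label{eq:reg}
 \|\nu\|\le K\|\xi\|
\end{equation}
for every \(\eps\)-configuration, \(0<\eps<\eps_0\), of every \(h\) in some
neighborhood of \(\bar h\) in \(\cD\).
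\end{definition}

The regular data form an open subset of \(\cD\). Although \eqref{eq:reg} tests
\(\nu\) only on \(\cB\), it controls all \(C^2\) perturbations.

\begin{lemma}[Passage to \(C^2\) perturbations]\label{lem:C2}
Let \(\bar h\) be regular in \(\cD\). There are an open ball \(U\subset\cD\)
centered at \(\bar h\) and constants \(L\ge\alpha>0\), \(\eps_0>0\) such that
\eqref{eq:T} holds on \(U\), and every \(\eps\)-configuration of \(h\in U\)
with \(0<\eps<\eps_0\) satisfies
\begin{equation}\label{eq:C2}
 \xi\ne0,\qquad |\nu(k)|\le L\|k\|_2\|\xi\|
 \quad\forall k\in C^2(Q;Y\times Z).
\end{equation}
\end{lemma}

\begin{proof}
Choose \(U\) so that \eqref{eq:T} and \eqref{eq:reg} hold on it. Below, \(c\)
denotes constants independent of \(h\in U\), of \(k\), and of the
configuration. By \eqref{eq:spread} and \eqref{eq:reg}, \(\xi\ne0\). By
\eqref{eq:T} and \eqref{eq:stat},
\(\|\mu_j\|\le\alpha\|\nabla f(z_j)^\top\lambda_j\|\le c\) for \(j\ge1\).

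Let \(k^1\in\cB\) be the first-order Taylor polynomial of \(k\) at \(x\). Then
\(|\nu(k^1)|\le c\|k\|_2\|\nu\|\), and
\(\|(k-k^1)(z)\|\le\|k\|_2\|z-x\|^2\) on \(Q\). The term of \(\nu(k-k^1)\)
containing \(\mu_0\) vanishes, so \eqref{eq:spread} gives
\[
 |\nu(k-k^1)|\le c\|k\|_2\sum_ja_j\|z_j-x\|^2\le cc_0\|k\|_2\|\nu\|.
\]
Adding the two estimates and applying \eqref{eq:reg} proves \eqref{eq:C2}.
\end{proof}

\subsection{Generic regularity of semialgebraic data}

Inequality \eqref{eq:reg} is related to the strict Thom condition of
stratification theory; compare \cite{Loi}. We prove it directly.

\begin{proposition}[Semialgebraic data]\label{prop:semialg}
In a space \(\cD\) of type \textup{(D2)}, all data outside a negligible set are
regular.
\end{proposition}

\begin{proof}
Identify \(\cD\) with a Euclidean space by affine coordinates.

\emph{Step 1: an envelope identity.}
Fix \(\eps>0\). Suppose that an \(\eps\)-configuration of \(h\) is given as a
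\(C^1\) function of \(h\) on an open subset of \(\cD\), and that each of the
points \(x\), \(z_j\), \(g(x)\), \(g(z_j)\) stays in a fixed stratum. Let a dot
denote the derivative in a direction \(k\in\cB\). Velocities are tangent to the
strata, so
\begin{gather}
 \ip{\zeta_0}{\dot x}=0,\qquad
 \ip{\mu_0}{k_g(x)+\nabla g(x)\dot x}=0,\label{eq:tan-x}\\
 \ip{\mu_j}{k_g(z_j)+\nabla g(z_j)\dot z_j}=0,\qquad
 \ip{\lambda_j}{\nabla f(z_j)\dot z_j}
 +\ip{\mu_j}{\nabla g(z_j)\dot z_j}=0,\label{eq:tan-z}
\end{gather}
where the last equality uses \eqref{eq:stat}. The vector \(\lambda_j\)
minimizes \(\ip\cdot{f(x)-f(z_j)}\) on \(\Lambda\), and it remains in
\(\Lambda\) when \(h\) moves in either direction \(\pm k\). Hence
\(\ip{\dot\lambda_j}{f(x)-f(z_j)}=0\). Differentiating \eqref{eq:level} and
using \eqref{eq:tan-z}, we obtain
\[
 \ip{\lambda_j}{k_f(x)-k_f(z_j)}-\ip{\mu_j}{k_g(z_j)}
 +\ip{\lambda_j}{\nabla f(x)\dot x}=0 .
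\]
Multiply by \(a_j\), sum over \(j\), and add \eqref{eq:tan-x}. The result is
\(\nu(k)+\ip\xi{\dot x}=0\). Consequently,
\begin{equation}\label{eq:envelope}
 \|\nu\|\le\|\xi\|\,\|\nabla_hx\|,
\end{equation}
with the operator norm taken relative to \(\|\cdot\|_2\).

\emph{Step 2: the ratio \(\|\xi\|/\|\nu\|\) stays positive.}
Let \(\beta(h,\eps)\) be the infimum of the set consisting of \(1\) and the
ratios \(\|\xi\|/\|\nu\|\) of all \(\eps\)-configurations of \(h\). These
ratios are defined by \eqref{eq:spread}. By (F1) and (F3), the limit
\(\beta_0(h):=\lim_{\eps\downarrow0}\beta(h,\eps)\) exists, and both functions
are semialgebraic. We claim that \(\{\beta_0=0\}\) has empty interior.

Suppose that \(\beta_0=0\) on a bounded open cube \(O\subset\cD\). On the set
\(E:=\{(h,\eps)\in O\times(0,1):\beta(h,\eps)<1\}\), use (F1) to select
semialgebraically an \(\eps\)-configuration of \(h\) with
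\(\|\xi\|\le(\beta(h,\eps)+\eps)\|\nu\|\). Let \(x(h,\eps)\) be its base point,
and extend \(x\) to the rest of \(O\times(0,1)\) by a fixed point of
\(\Omega\).

Fix \(\eps\), and split the section \(E_\eps\) into finitely many
semialgebraic pieces according to the strata containing \(x\), \(z_j\),
\(g(x)\), and \(g(z_j)\). By (F2), Step~1 applies near almost every point of
each piece. Thus \eqref{eq:envelope} yields
\[
 \|\nabla_hx(h,\eps)\|\ge\frac1{\beta(h,\eps)+\eps}
 \qquad\text{for almost every }h\in E_\eps .
\]
Each \(h\in O\) belongs to \(E_\eps\) for all small \(\eps\). It follows that
\(\|\nabla_hx(h,1/i)\|\to\infty\) as \(i\to\infty\) for almost every
\(h\in O\).

On the other hand, restrict a coordinate of \(x(\cdot,\eps)\) to a segment in
\(O\) parallel to a coordinate axis. By (F3), the restriction has at most \(N\)
monotone pieces, with \(N\) independent of the segment and of \(\eps\). The
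integral of the absolute value of its derivative is therefore at most
\(N\diam\Omega\). Fubini's theorem gives
\[
 \sup_{0<\eps<1}\int_O\|\nabla_hx(h,\eps)\|\,dh<\infty .
\]
This contradicts Fatou's lemma and proves the claim.

\emph{Step 3: local uniformity.}
On \(\{\beta_0>0\}\), define the positive semialgebraic function
\[
 \eps_1(h):=\sup\{\eps\in(0,1]:\beta(h,\eps')\ge\beta_0(h)/2
 \text{ for all }\eps'\in(0,\eps)\}.
\]
By Step~2, (F2), and Lemma~\ref{lem:transv}, every \(\bar h\) outside a
negligible set is transversal and has a neighborhood on which \(\beta_0\) and
\(\eps_1\) are positive and continuous. Such \(\bar h\) is regular, with
\(K=4/\beta_0(\bar h)\) and \(\eps_0=\eps_1(\bar h)/2\).
\end{proof}

\subsection{Generic regularity of smooth data}

A configuration depends on the data only through values and first derivatives
at \(n+2\) points. These points may be arbitrarily close together, so we need
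an interpolation operator whose norm does not depend on their separation.
Kergin interpolation has this property. It was used to handle colliding points
in the study of Gaussian fields \cite{AnconaLetendre,GassStecconi}, and we
borrow that idea.

\begin{lemma}[Kergin interpolation \cite{Kergin,MicchelliMilman}]
\label{lem:kergin}
Let \(p_0,\dots,p_d\in\Int Q\), with repetitions allowed, and let
\(k\in C^d(Q)\). With \(\Sigma_j:=\{s\in\R^j_+:\sum_is_i\le1\}\), the
polynomial
\[
 \pi(z):=k(p_0)+\sum_{j=1}^d\int_{\Sigma_j}
 \nabla^jk\Bigl(p_0+\sum_{i=1}^js_i(p_i-p_0)\Bigr)
 [z-p_0,\dots,z-p_{j-1}]\,ds
\]
has degree at most \(d\). At a node listed \(l\) times, it agrees with \(k\)
together with all derivatives of order less than \(l\).
\end{lemma}

The formula shows that \(\|\pi\|_2\le c\|k\|_d\), with \(c\) independent of the
nodes. We apply it componentwise to vector-valued maps.

\begin{theorem}[Regular data are open and dense]\label{thm:generic}
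In every data space \(\cD\), the regular data form an open dense set.
\end{theorem}

\begin{proof}
Only density in a space of type (D1) remains to be proved. Let
\(\mathcal P_d\) be the space of polynomial data of degree at most \(d\).
Polynomials are dense in \(C^r(Q;Y\times Z)\). By
Proposition~\ref{prop:semialg}, it is therefore enough to show that, for
\(d\ge2n+3\), data \(\bar h\) that are regular in \(\mathcal P_d\) are regular
in \(\cD\).

Let \eqref{eq:reg} hold with constants \(K,\eps_0\) for all members of
\(\mathcal P_d\) within distance \(\delta\) of \(\bar h\). Take \(h\in\cD\) and
an \(\eps\)-configuration of \(h\) with \(0<\eps<\eps_0\). Let \(\pi\) be the
Kergin interpolant of \(h-\bar h\) at the \(2n+4\) nodes
\[
 x,\ x,\ z_1,\ z_1,\ \dots,\ z_{n+1},\ z_{n+1}.
\]
Then \(\pi\in\mathcal P_{2n+3}\) and \(\|\pi\|_2\le c\|h-\bar h\|_r\), where
\(c\) does not depend on the configuration. The maps \(h\) and \(\bar h+\pi\)
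have the same values and first derivatives at all nodes. Hence the same tuple
is an \(\eps\)-configuration of \(\bar h+\pi\in\mathcal P_d\), with the same
\(\xi\) and \(\nu\). Thus \eqref{eq:reg} holds whenever
\(\|h-\bar h\|_r<\delta/c\).
\end{proof}

\section{Lipschitz stability of the efficient solution map
\texorpdfstring{\(S\)}{S}}\label{sec:lip}

In this section, \(\bar h\) is feasible and regular in a data space \(\cD\),
and \(U,L,\eps_0\) are given by Lemma~\ref{lem:C2}.

\subsection{Subgradients of the gap function}

Fix \(h,h'\in U\), and put \(k=h'-h\) and \(h_t=(f_t,g_t)=h+tk\). Choose a
bounded open interval \(I\supset[0,1]\) with \(h_t\in U\) for \(t\in I\), and
let
\[
 \Gamma:=\{(t,x)\in I\times\Omega:g_t(x)\in D\}.
\]
Transversality implies the qualification condition of \cite[Thm.~6.14]{RW}.
That theorem gives
\begin{equation}\label{eq:NGamma}
 N_\Gamma(t,x)\subset
 \bigl\{\bigl(\ip\mu{k_g(x)},\,\nabla g_t(x)^\top\mu+\zeta\bigr):
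 \mu\in\cN_D(g_t(x)),\ \zeta\in\cN_\Omega(x)\bigr\}.
\end{equation}
By \eqref{eq:T},
\begin{equation}\label{eq:Gamma-est}
 |\tau|\le L\|k\|_2\|\xi\|\qquad\forall(\tau,\xi)\in N_\Gamma(t,x).
\end{equation}
Lemma~\ref{lem:normal}, applied first with \(h=\bar h\), shows that all data in
\(U\) are feasible. It also shows that \(t\mapsto H(h_t)\) is Lipschitz. Hence
\(\Theta(t,x):=\theta_{h_t}(x)\) is locally Lipschitz on \(I\times\Int Q\).

\begin{lemma}[Subgradients come from configurations]\label{lem:subgrad}
Let \((t,x)\in\Gamma\) and \(\Theta(t,x)=\eps>0\). Every vector in
\(\partial\Theta(t,x)+N_\Gamma(t,x)\) equals \((\nu(k),\xi)\) for some
\(\eps\)-configuration of \(h_t\).
\end{lemma}

\begin{proof}
We have \(\Theta(t,x)=V(t,f_t(x))\), where
\(V(t,y):=\max_{z\in H(h_t)}\omega(y-f_t(z))\) is locally Lipschitz. Let
\(A(t,y)\subset\R\times\Lambda\) be the set of pairs
\[
 \bigl(-\ip\lambda{k_f(z)}-\ip\mu{k_g(z)},\ \lambda\bigr)
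\]
for which \(z\in H(h_t)\), \(\lambda\in\Lambda\), \(\mu\in\cN_D(g_t(z))\), and
\begin{equation}\label{eq:A}
\begin{gathered}
 \nabla f_t(z)^\top\lambda+\nabla g_t(z)^\top\mu\in\cN_\Omega(z),\\
 \ip\lambda{y-f_t(z)}=\omega(y-f_t(z))=V(t,y).
\end{gathered}
\end{equation}
The multipliers \(\mu\) are uniformly bounded by \eqref{eq:T}. Since
\(\cN_\Omega\) and \(\cN_D\) have closed graphs, so does \(A\).

Suppose that \(V\) is differentiable at \((t,y)\), and let \(z\) attain the
maximum defining \(V(t,y)\). The function
\[
 (t',y',z')\mapsto\max_{\lambda\in\Lambda}\ip\lambda{f_{t'}(z')-y'}
 +\iota_\Gamma(t',z')
\]
is at least \(-V(t',y')\), with equality at \((t,y,z)\). So
\((-\nabla V(t,y),0)\) is one of its regular subgradients there. The chain and
sum rules \cite[Thm.~10.6, Ex.~10.10]{RW} and \eqref{eq:NGamma} give a
maximizing \(\lambda\in\Lambda\) and vectors \(\mu\in\cN_D(g_t(z))\),
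\(\zeta\in\cN_\Omega(z)\) with
\[
 -\nabla_tV=\ip\lambda{k_f(z)}+\ip\mu{k_g(z)},\quad
 \nabla_yV=\lambda,\quad
 \nabla f_t(z)^\top\lambda+\nabla g_t(z)^\top\mu+\zeta=0 .
\]
Thus \(\nabla V(t,y)\in A(t,y)\). At an arbitrary point, \(\partial V\) lies in
the convex hull of the limits of nearby gradients \cite[Thm.~9.61]{RW}, and
hence in the convex hull of \(A(t,y)\). The set \(\R\times\Lambda\) has affine
dimension \(n\). By Carath\'eodory's theorem, each element of
\(\partial V(t,y)\) is a convex combination, with weights \(a_j\), of \(n+1\)
elements of \(A(t,y)\), generated by triples \((z_j,\lambda_j,\mu_j)\).

Now take \(y=f_t(x)\). Then \eqref{eq:A} becomes
\eqref{eq:stat}--\eqref{eq:level}. By the chain rule, every element of
\(\partial\Theta(t,x)\) has the form
\[
 \Bigl(\sum_ja_j\bigl[\ip{\lambda_j}{k_f(x)-k_f(z_j)}
 -\ip{\mu_j}{k_g(z_j)}\bigr],\ \nabla f_t(x)^\top\sum_ja_j\lambda_j\Bigr).
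\]
Adding a vector from \eqref{eq:NGamma}, with multipliers \(\mu_0,\zeta_0\),
produces \eqref{eq:nu} and \eqref{eq:xi}.
\end{proof}

\subsection{Weakly efficient decisions}

\begin{theorem}[Stability of weakly and approximately efficient sets]
\label{thm:weak}
For all \(h,h'\in U\) and \(0\le\eps<\eps_0\),
\[
 \haus\bigl(S_\eps(h),S_\eps(h')\bigr)\le L\|h-h'\|_2 .
\]
\end{theorem}

\begin{proof}
First let \(\eps>0\), and put \(G:=\{(t,x)\in\Gamma:\Theta(t,x)\le\eps\}\). We
show that \(|\tau|\le L\|k\|_2\|\xi\|\) for every \((\tau,\xi)\in N_G(t,x)\).
If \(\Theta(t,x)<\eps\), then \(G\) and \(\Gamma\) agree near \((t,x)\), and
\eqref{eq:Gamma-est} applies. If \(\Theta(t,x)=\eps\), then
Lemma~\ref{lem:subgrad} and the first part of \eqref{eq:C2} show that
\(0\notin\partial\Theta(t,x)+N_\Gamma(t,x)\). The rules for level sets and
intersections \cite[Prop.~10.3, Thm.~6.42]{RW} therefore give
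\[
 N_G(t,x)\subset\R_+\partial\Theta(t,x)+N_\Gamma(t,x).
\]
A vector on the right either lies in \(N_\Gamma(t,x)\) or is a positive
multiple of a pair \((\nu(k),\xi)\) from Lemma~\ref{lem:subgrad}. The required
inequality follows from \eqref{eq:Gamma-est} in the first case and from
\eqref{eq:C2} in the second. Lemma~\ref{lem:normal} now proves the assertion
for \(\eps>0\).

As \(\eps\downarrow0\), the compact sets \(S_\eps(h)\) decrease to the nonempty
set \(S_0(h)\), so they converge to it in the Hausdorff distance. The same is
true for \(h'\). Since \(L\) does not depend on \(\eps\), the case \(\eps=0\)
follows.
\end{proof}

\subsection{Efficient decisions}

Let \(U'\) be the ball with the same center as \(U\) and half its radius. Fix
\(\rho_0>0\) such that
\begin{equation}\label{eq:rho0}
 Lc_0\rho_0\le\tfrac12,\qquad
 h\pm\rho b_x\in U\quad\text{for all }h\in U',\ x\in Q,\ 0<\rho\le\rho_0 .
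\end{equation}
The set \(S(h)\) need not be closed. We identify its closure by Nadler's
iteration for set-valued contractions \cite{Nadler}.

\begin{theorem}[Stability of the efficient set]\label{thm:lip}
Let \(h\in U'\), \(x_0\in S_0(h)\), and \(0<\rho\le\rho_0\). There is
\(\hat x\in S(h)\) with \(\|\hat x-x_0\|\le2Lc_0\rho\) and
\begin{equation}\label{eq:growth}
 \max_{\lambda\in\Lambda}\ip\lambda{f(z)-f(\hat x)}\ge\rho\|z-\hat x\|^2
 \qquad\forall z\in H(h).
\end{equation}
Consequently \(\cl S(h)=S_0(h)\), and
\[
 \haus\bigl(S(h),S(h')\bigr)\le L\|h-h'\|_2\qquad\forall h,h'\in U'.
\]
\end{theorem}

\begin{proof}
For \(x\in H(h)\), let \(T(x):=S_0(h-\rho b_x)\), a nonempty compact subset of
\(H(h)\). Theorem~\ref{thm:weak}, \eqref{eq:c0}, and \eqref{eq:rho0} give
\[
 \dist(x_0,T(x_0))\le Lc_0\rho,\qquad
 \haus(T(x),T(x'))\le\tfrac12\|x-x'\|.
\]
Let \(x_{i+1}\) be a point of \(T(x_i)\) nearest to \(x_i\). By induction,
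\(\|x_{i+1}-x_i\|\le2^{-i}Lc_0\rho\). The sequence converges to a point
\(\hat x\in T(\hat x)\) with \(\|\hat x-x_0\|\le2Lc_0\rho\). The inclusion
\(\hat x\in T(\hat x)\) says that
\[
 \omega\bigl(f(\hat x)-f(z)+\rho\|z-\hat x\|^2e\bigr)\le0
 \qquad\forall z\in H(h),
\]
which is \eqref{eq:growth}. In particular, \(f(\hat x)-f(z)\notin C\) for every
feasible \(z\ne\hat x\), so \(\hat x\in S(h)\). Letting \(\rho\downarrow0\)
proves \(\cl S(h)=S_0(h)\). The last assertion follows from
Theorem~\ref{thm:weak}.
\end{proof}

\section{The generic value-to-decision error bound}\label{sec:vdb}

\subsection{The cube-root bound}

A decision with a small gap lies near an exact solution of a quadratically
perturbed problem. This is the elementary compact case of the Borwein--Preiss
principle \cite{BorweinPreiss}. Lipschitz stability then brings that solution
back to the original problem.

\begin{theorem}[Cube-root bound]\label{thm:cube}
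Let \(\bar h\) be feasible and regular in a data space \(\cD\). There are a
neighborhood \(U'\) of \(\bar h\) and constants \(\kappa_0,\kappa>0\) such that
\[
 \dist\bigl(x,S(h)\bigr)\le\kappa_0\,\theta_h(x)^{1/3}
 \le\kappa\,\dist\bigl(f(x),\Phi(h)\bigr)^{1/3}
 \qquad\forall h\in U',\ x\in H(h).
\]
\end{theorem}

\begin{proof}
Use the notation of Section~\ref{sec:lip}. The second inequality follows from
\eqref{eq:gap-res}. In the first, Theorem~\ref{thm:lip} allows us to replace
\(S(h)\) by \(S_0(h)\). Put \(\rho:=\theta_h(x)^{1/3}\). If \(\rho=0\), then
\(x\in S_0(h)\). If \(\rho>\rho_0\), then
\(\dist(x,S_0(h))\le\rho\diam\Omega/\rho_0\).

Let \(0<\rho\le\rho_0\), and set \(\tilde f:=f+\rho\|\cdot-x\|^2e\). Choose a
maximizer \(x'\) over \(H(h)\) of
\[
 z\mapsto\omega\bigl(f(x)-\tilde f(z)\bigr)
 =\omega\bigl(f(x)-f(z)\bigr)-\rho\|z-x\|^2 .
\]
The value at \(z=x\) is zero. Hence \(\rho\|x'-x\|^2\le\theta_h(x)=\rho^3\),
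that is, \(\|x'-x\|\le\rho\). For \(z\in H(h)\), superadditivity of \(\omega\)
gives
\[
 \omega\bigl(\tilde f(x')-\tilde f(z)\bigr)
 \le\omega\bigl(f(x)-\tilde f(z)\bigr)-\omega\bigl(f(x)-\tilde f(x')\bigr)\le0 .
\]
Thus \(x'\in S_0(h+\rho b_x)\). By Theorem~\ref{thm:weak},
\(\dist(x',S_0(h))\le Lc_0\rho\), and so
\(\dist(x,S_0(h))\le(1+Lc_0)\rho\).
\end{proof}

\subsection{Optimality of the exponent}

With three objectives, a curve of inflection points of the associated scalar
problems can reach the boundary of the feasible set. This phenomenon survives
all small perturbations.

\begin{theorem}[Larger exponents fail on an open set]\label{thm:sharp}
Let \(m\ge n\ge3\), \(q=0\), \(C=\R^n_+\),
\(\Omega=[-1,1]^{n-1}\times[0,1]^{m-n+1}\), and \(Q=[-3,3]^m\). Write
\(x=(y,u,v)\in\R^{n-1}\times\R\times\R^{m-n}\), and define
\[
 f^0_i(x)=y_i\quad(i<n),\qquad
 f^0_n(x)=u^3+y_1u^2+y_2u-5\sum_iy_i+\sum_lv_l .
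\]
For every \(f\in C^3(Q;Y)\) with \(\|f-f^0\|_3\) small enough, there is a
continuous curve \(x_t\in\Omega\), \(0\le t\le1/10\), with \(x_0\in S(f)\) and
\[
 \dist\bigl(x_t,S(f)\bigr)\ge\frac t{20},\qquad
 \dist\bigl(f(x_t),\Phi(f)\bigr)\le\frac76\,t^3 .
\]
Hence \eqref{eq:VDB} fails near \(x_0\) for every \(\gamma>1/3\).
\end{theorem}

\begin{proof}
\emph{Coordinates.}
The map \(\chi(x):=(f_1(x),\dots,f_{n-1}(x),u,v)\) is \(C^3\)-close to the
identity and preserves \((u,v)\). It is therefore a \(2\)-Lipschitz
diffeomorphism of \(Q\) onto a set containing \([-2,2]^m\), and
\[
 \Pi':=[-\tfrac12,\tfrac12]^{n-1}\times[0,1]^{m-n+1}
 \ \subset\ \chi(\Omega)\ \subset\
 \Pi:=[-2,2]^{n-1}\times[0,1]^{m-n+1}.
\]
In the new coordinates, again denoted by \((y,u,v)\), the objectives are
\(y_1,\dots,y_{n-1}\) and \(\varphi:=f_n\circ\chi^{-1}\). Since \(\varphi\) is
\(C^3\)-close to \(f_n^0\), on \(\Pi\) we have
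\begin{equation}\label{eq:signs}
 \varphi_{y_i}<0,\qquad\varphi_{v_l}>0,\qquad
 5\le\varphi_{uuu}\le7,\qquad\|\nabla\varphi_{uu}\|\le7 .
\end{equation}
Set \(u=t\), \(v=0\), and \(y_i=0\) for \(i\ge3\). The map
\((y_1,y_2)\mapsto(\varphi_u,\varphi_{uu})\) is \(C^1\)-close, uniformly for
\(t\in[0,1/10]\), to the affine isomorphism
\((y_1,y_2)\mapsto(3t^2+2ty_1+y_2,\ 6t+2y_1)\), whose zero is \((-3t,3t^2)\).
By the implicit function theorem, there is a continuous curve \(y(t)\) with
\(|y_i(t)|\le2/5\) such that
\[
 \varphi_u(P_t)=\varphi_{uu}(P_t)=0,\qquad P_t:=(y(t),t,0)\in\Pi'.
\]
Put \(x_t:=\chi^{-1}(P_t)\).

\emph{The value residual.}
Let \(P_t':=(y(t),0,0)\in\Pi'\). Taylor's formula and \eqref{eq:signs} show
that \(\varphi(y(t),\cdot,0)\) is strictly increasing on \([0,1]\) and that
\(0\le\varphi(P_t)-\varphi(P_t')\le\frac76t^3\). If \((y,u,v)\in\Pi\) and
\(y\le y(t)\) componentwise, then
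\[
 \varphi(y,u,v)\ge\varphi(y(t),u,0)\ge\varphi(P'_t),
\]
with equality throughout only at \(P_t'\). Thus \(P_t'\) is efficient. Its
first \(n-1\) objective values agree with those of \(P_t\), which proves the
bound on the value residual. Also \(P_0=P_0'\), so \(x_0\in S(f)\).

\emph{The decision error.}
Let \(t>0\), and suppose that an efficient point \(P=(y,u,v)\) satisfies
\(\|P-P_t\|\le t/10\). Then \(9t/10\le u<1\), and the segment
\(\{y\}\times[0,1]\times\{v\}\) lies in \(\Pi'\). Efficiency implies that \(P\)
minimizes \(\varphi\) on this segment, so \(\varphi_u(P)=0\). By
\eqref{eq:signs}, \(|\varphi_{uu}(P)|\le7t/10\). Taylor's formula gives
\[
 \varphi(y,0,v)-\varphi(P)\le u^2\Bigl(\frac{7t}{20}-\frac56u\Bigr)<0,
\]
a contradiction. Since \(\chi\) is \(2\)-Lipschitz,
\(\dist(x_t,S(f))\ge t/20\).
\end{proof}

Theorems~\ref{thm:generic}, \ref{thm:lip}, \ref{thm:cube},
and~\ref{thm:sharp} together prove Theorem~A.

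\subsection{The square-root bound on smooth parts of the feasible set}

The proof of Theorem~\ref{thm:cube} changes both the problem and the decision.
Where the feasible set is smooth, four derivatives allow us to keep the
decision fixed. The required inequality is suggested by the Fefferman--Phong
decomposition of nonnegative functions into squares \cite{FeffermanPhong}. We
give an elementary proof.

\begin{lemma}[Almost minimizers of \(C^4\) functions]\label{lem:FP}
Let \(0<\eta\le1\), and let \(\psi\in C^4[-2,2]\) satisfy \(|\psi''|\le1\),
\(|\psi^{(4)}|\le1\), \(\psi(0)=0\), and \(\psi\ge-\eta^2\). Then
\[
 |\psi'(0)|\le2\eta,\qquad
 \psi(t)\ge\psi'(0)t-12\eta t^2\quad(|t|\le1).
\]
\end{lemma}

\begin{proof}
Write \(\psi(t)=bt+t^2\sigma(t)\), where \(b=\psi'(0)\) and
\(\sigma(t)=\int_0^1(1-s)\psi''(st)\,ds\). Then \(|\sigma|\le1\) and
\(|\sigma''|\le1\). Evaluating \(\psi\) at \(\pm\eta\) gives \(|b|\le2\eta\).

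Let \(\sqrt\eta\le t\le1\), and suppose that \(A:=-\sigma(t)>0\). Put
\(R:=2\max\{\sigma(0),0\}+A+t^2\). On \([-t,2t]\), the function \(\sigma\)
differs by at most \(t^2\) from its affine interpolant at \(0\) and \(t\).
Hence
\[
 \sigma\le R\ \text{ on }[-t,0],\qquad \sigma(2t)\le-\sigma(0)+t^2 .
\]
The point \(-\eta/\sqrt R\) lies in \([-t,0]\), and the inequality
\(\psi\ge-\eta^2\) at this point gives \(b\le2\eta\sqrt R\). The same
inequality at \(t\) and at \(2t\) then gives
\begin{equation}\label{eq:FP}
 A\le\frac{\eta^2}{t^2}+\frac{2\eta\sqrt R}t,\qquad
 \sigma(0)\le t^2+\frac{\eta^2}{4t^2}+\frac{\eta\sqrt R}t .
\end{equation}
Since \(\eta\le t^2\), these bounds imply \(R\le\frac92t^2+4t\sqrt R\), and so
\(\sqrt R\le5t\). Returning to \eqref{eq:FP}, we find \(A\le11\eta\). By
symmetry, \(\sigma(t)\ge-11\eta\) whenever \(\sqrt\eta\le|t|\le1\). For
\(|t|<\sqrt\eta\), comparison with the affine interpolant at \(\pm\sqrt\eta\)
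gives \(\sigma(t)\ge-12\eta\).
\end{proof}

\begin{theorem}[Square-root bound]\label{thm:half}
Let \(C=\R^n_+\) and \(e=(1,\dots,1)\). Let \(h=(f,g)\) be feasible and regular
in a space of type \textup{(D1)}, and let \(\bar x\in S_0(h)\). Assume:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item near \(\bar x\), the set \(H(h)\) coincides with a \(C^4\) manifold \(M\)
 without boundary;
\item the restriction of \(\nabla f(\bar x)\) to \(T_{\bar x}M\) has rank at
 least \(n-1\).
\end{enumerate}
Then there is \(\kappa>0\) such that
\(\dist(x,S(h))\le\kappa\dist(f(x),\Phi(h))^{1/2}\) for all \(x\in H(h)\) near
\(\bar x\). If \(\dim M\ge n\), no larger exponent is valid on any neighborhood
of \(\bar x\).
\end{theorem}

\begin{proof}
\emph{The bound.}
Here \(\omega(y)=\min_iy_i\). After relabeling the objectives, (ii) provides a
linear map \(W\) such that \(\chi:=(f_1,\dots,f_{n-1},W)\) is a \(C^4\) chart
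of \(M\) near \(\bar x\). Put \(\varphi:=f_n\circ\chi^{-1}\). Take \(x\in M\)
near \(\bar x\), and write \(\chi(x)=(y,w)\) and \(\theta:=\theta_h(x)\). By
continuity \(\theta\) is small, and by Theorem~\ref{thm:lip} we may assume
\(\theta>0\). The positive constants \(c_i,\delta,\delta'\) below do not depend
on \(x\).

Let \(v^2\) denote the componentwise square of \(v\in\R^{n-1}\). For a
sufficiently small \(\delta\), the function
\[
 \psi(v,u):=\varphi(y-v^2,w+u)-\varphi(y,w),\qquad\|(v,u)\|\le2\delta,
\]
has \(C^4\) norm bounded independently of \(x\). The feasible point
\(z=\chi^{-1}(y-v^2-2\theta\mathbf 1,\,w+u)\) satisfies
\(f_i(x)-f_i(z)>\theta\) for all \(i<n\). The definition of \(\theta\) forces
\(f_n(x)-f_n(z)\le\theta\). As \(\varphi\) is Lipschitz, we obtain
\(\psi\ge-c_1\theta\). Moreover, \(\psi(0)=0\) and \(\nabla_v\psi(0)=0\). Apply
Lemma~\ref{lem:FP} on every line through the origin, after a fixed rescaling.
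With \(b:=\nabla_u\psi(0)\), it yields
\begin{equation}\label{eq:psi}
 \|b\|\le c_2\sqrt\theta,\qquad
 \psi(v,u)\ge\ip bu-c_2\sqrt\theta\,\bigl(\|v\|^2+\|u\|^2\bigr)
 \quad\text{for }\|(v,u)\|\le\delta .
\end{equation}
With \(e_n\) the last coordinate vector, define on \(Q\)
\begin{align*}
 \ell(z)&:=-\ip b{W(z-x)}+c_2\sqrt\theta\sum_{i<n}\bigl(f_i(x)-f_i(z)\bigr),\\
 \tilde f(z)&:=f(z)+\ell(z)e_n+c_3\sqrt\theta\,\|z-x\|^2e .
\end{align*}
Then \(\tilde f(x)=f(x)\). We claim that, for \(c_3\) large, every
\(z\in H(h)\) has an index \(i\) with \(\tilde f_i(z)\ge f_i(x)\).

Suppose first that \(\|z-x\|\le\delta'\), with \(\delta'\) small. If
\(f_i(z)>f_i(x)\) for some \(i<n\), that index works. Otherwise set
\(v_i=(f_i(x)-f_i(z))^{1/2}\) and \(u=W(z-x)\). Then
\(\psi(v,u)=f_n(z)-f_n(x)\), and \eqref{eq:psi} shows that \(i=n\) works if
\(c_3\ge c_2\|W\|^2\). Suppose next that \(\|z-x\|>\delta'\). Some index
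satisfies \(f_i(z)\ge f_i(x)-\theta\), and \(|\ell|\le c_4\sqrt\theta\) on
\(Q\). Since \(\theta\le1\), this index works if \(c_3\delta'^2\ge1+c_4\).

Thus \(x\in S_0(\tilde f,g)\), while \(\|\tilde f-f\|_r\le c_5\sqrt\theta\).
Theorems~\ref{thm:weak} and~\ref{thm:lip} give
\(\dist(x,S(h))\le Lc_5\sqrt\theta\), and \eqref{eq:gap-res} completes the
proof of the bound.

\emph{Optimality.}
By Theorem~\ref{thm:lip}, there are points \(\hat x\in S(h)\) arbitrarily close
to \(\bar x\) that satisfy \eqref{eq:growth} for some \(\rho>0\). Work in a
chart of \(M\). Every efficient point \(x\) of the chart has a multiplier
\(\lambda\in\Lambda\) with \(\nabla f(x)^\top\lambda=0\). By (ii), the rank of
\(\nabla f(\hat x)\) is therefore exactly \(n-1\), and the multiplier
\(\hat\lambda\) at \(\hat x\) is unique. Since \(\dim M\ge n\), there is
\(v\ne0\) with \(\nabla f(\hat x)v=0\). Put
\(a:=\frac12\ip{\hat\lambda}{\nabla^2f(\hat x)[v,v]}\). The range of
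\(\nabla f(\hat x)\) is \(\hat\lambda^\perp\), so some \(w\) satisfies
\(\nabla f(\hat x)w+\frac12\nabla^2f(\hat x)[v,v]=ae\). Then
\(f(\hat x+tv+t^2w)=f(\hat x)+at^2e+o(t^2)\), and \eqref{eq:growth} gives
\(a>0\).

Suppose that, along a sequence \(t\downarrow0\), there are efficient points
\(x_t=\hat x+tv+o(t)\). Their multipliers \(\lambda_t\) converge to
\(\hat\lambda\), and \(0=\ip{\lambda_t}{\nabla f(x_t)v}=2at+o(t)\), which is
impossible. Hence the distance from \(\hat x+tv\) to \(S(h)\) is at least a
positive multiple of \(t\) for small \(t>0\), whereas
\(\|f(\hat x+tv)-f(\hat x)\|=O(t^2)\).
\end{proof}

\begin{remark}[Smale's range of dimensions]
Hypothesis (ii) is the rank assumption of \cite{Smale}. For \(m\ge n\ge2\), the
\(n\times m\) matrices of rank at most \(n-2\) have codimension \(2(m-n+2)\),
which exceeds \(m\) when \(m\ge2n-3\). In this range, \(\nabla f\) avoids them
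throughout \(Q\) for an open dense set of objectives. For generic data the best
exponent is then exactly \(1/2\) at \emph{every} efficient point interior to
the feasible set. The linear bound of \cite[Def.~2.5]{BaoCao} holds at none of
these points.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Parametric problems and Henig efficiency}

\begin{corollary}[Parametric structured systems]\label{cor:param}
Let \(f,g\) be of class \(C^r\) on \(\R^s\times Q\), with \(r\ge2n+3\), and put
\(h_p:=(f(p,\cdot),g(p,\cdot))\). Suppose that \(h_{\bar p}\) is feasible and
regular in \(C^r(Q;Y\times Z)\). Then \(p\mapsto S(h_p)\) and
\(p\mapsto\Phi(h_p)\) are Lipschitz near \(\bar p\) in the Hausdorff distance,
and \eqref{eq:VDB} holds with \(\gamma=1/3\) and a single constant \(\kappa\)
for all \(p\) near \(\bar p\).
\end{corollary}

\begin{proof}
The map \(p\mapsto h_p\) is continuous for \(\|\cdot\|_r\) and locally
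Lipschitz for \(\|\cdot\|_2\). Apply Theorems~\ref{thm:lip}
and~\ref{thm:cube}, and use \(\Phi(h_p)=f(p,S(h_p))\).
\end{proof}

Only the base problem has to be generic; the parametrization is arbitrary. The
transfer argument of \cite[Rem.~4.3, Thm.~4.4]{BaoCao} needs a decision
correction of order \(o(t^2)\). By Corollary~\ref{cor:param}, a value residual
of order \(o(t^6)\) supplies it at every efficient point of a regular problem.

The next result is a nonconvex version, for decisions and with a linear rate,
of the density of properly efficient points studied by Henig~\cite{Henig}.

\begin{corollary}[Linear approximation by Henig efficient decisions]
Let \(h=(f,g)\) be feasible and regular in a space of type \textup{(D1)}. Fix
\(\lambda_0\in\Lambda\cap\Int C^*\). For \(0<\rho<1\), let
\[
 K_\rho:=\{0\}\cup\{y:(1-\rho)\omega(y)+\rho\ip{\lambda_0}y>0\},
\]
a convex cone with \(C\setminus\{0\}\subset\Int K_\rho\). Let \(S^\rho\) be the
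set of \(x\in H(h)\) with \((f(H(h))-f(x))\cap(-K_\rho)=\{0\}\). Then
\(\haus(S^\rho,S(h))=O(\rho)\) as \(\rho\downarrow0\).
\end{corollary}

\begin{proof}
Put \(f_\rho:=(1-\rho)f+\rho\ip{\lambda_0}fe\). With \(y=f(x)-f(z)\), we have
\(\omega(f_\rho(x)-f_\rho(z))=(1-\rho)\omega(y)+\rho\ip{\lambda_0}y\). Hence
\(S^\rho=S_0(f_\rho,g)\). Since \(\|f_\rho-f\|_r=O(\rho)\),
Theorems~\ref{thm:weak} and~\ref{thm:lip} apply.
\end{proof}

\subsection{A nonconvex portfolio model}

\begin{example}[Sparse portfolios with higher moments]
Let \(\Omega\) be the set of weights \(x\in\R^m_+\) with \(\sum_ix_i=1\) and at
most \(l\ge1\) nonzero entries. Take \(q=0\), \(C=\R^n_+\), and
\(e=\mathbf 1\). Let \(f^0\) be any vector of polynomial criteria, such as
negative mean return, variance, negative third central moment, and tracking
error. The set \(\Omega\) is compact and semialgebraic, and \(f^0+\cB\) is a
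space of type (D2). Adding a constant to the objective does not affect
regularity. By Proposition~\ref{prop:semialg}, for all \((A,c)\) outside a
negligible set, the objective
\[
 f(x)=f^0(x)+Ax+c\|x\|^2\mathbf 1
\]
is regular. Near such \((A,c)\), the set of efficient portfolios is Lipschitz
in \((A,c)\). Moreover, every admissible portfolio whose criteria are within
\(\delta\) of the frontier lies within \(\kappa\delta^{1/3}\) of an efficient
portfolio. The exponent is the same for all numbers of assets and criteria and
for all degrees.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For an open dense set of smooth vector problems with set constraints, the
global efficient set moves at a Lipschitz rate, and the distance to it is
bounded by the cube root of the value residual. No larger exponent is valid
generically in all dimensions. Both positive results come from inequality
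\eqref{eq:reg}, which involves only \(n+2\) points and requires no
classification of singularities. Theorem~\ref{thm:sharp} establishes
optimality for boxes with \(m\ge n\ge3\). We have not determined the best
generic exponent for two objectives or for \(m<n\), nor the least order of
smoothness for which regular data are dense. The constants \(L\) and \(\kappa\)
depend on the problem, and the proof does not estimate them.

\end{document}
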